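# Sharp Limits of Out-of-Distribution Prediction under Several Invariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Toyota and Fukumizu (2024) proved that Invariant Risk Minimization (IRM) minimizes the out-of-distribution (o.o.d.) risk when the domains are all distributions with one given invariant conditional. We determine how much of this survives when there are $k$ invariant conditionals, each with additive noise, and the response is $d$-dimensional. IRM then uses only one invariance, whereas an optimal predictor may combine them.

If the noise densities have $L$-Lipschitz scores, every predictor has o.o.d. risk at least $d/L$, however large $k$ is. This bound is best possible in every dimension, already for $k=2$. Consequently, if IRM has risk $d\sigma^2$, its worst-case ratio to the optimum is exactly $L\sigma^2$. If only the Fisher information is bounded, by $J$, the worst-case ratio is of order $kJ\sigma^2$ in high dimension. The main tool is a coupling theorem: every law with a $1$-Lipschitz score has two dependent copies whose difference is exactly $N(0,4I)$.

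## 1 Introduction

A predictor fitted on a few domains may rely on correlations that vanish or reverse in the next one. Arjovsky et al. (2019) measure this danger by the o.o.d. risk. For domains $\{(X^e,Y^e)\}_{e\in\mathcal E}$ on $\mathcal X\times\mathcal Y$ and the least square loss, it is

$$\mathcal R^{o.o.d.}(f):=\sup_{e\in\mathcal E}\mathcal R^e(f),\qquad \mathcal R^e(f):=\mathbb E|Y^e-f(X^e)|^2. \tag{1}$$

A feature map $\Phi:\mathcal X\to\mathcal H$ is an *invariance* if $P_{Y^e|\Phi(X^e)}$ does not depend on $e$. IRM tries to minimize (1) from training domains $\mathcal E_{tr}\subset\mathcal E$ by solving

$$\min_{\Phi\text{ invariance},\ w}\ \sum_{e\in\mathcal E_{tr}}\mathcal R^e(w\circ\Phi). \tag{2}$$

Toyota and Fukumizu (2024) justified (2) on the domain set of Rojas-Carulla et al. (2018), which consists of all distributions with a prescribed conditional law of $Y$ given one block of $X$. Their main hypothesis is that the training domains have the same continuous invariances as $\mathcal E$. They left open how (2) relates to (1) on other domain sets that admit an invariance.

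An arbitrary domain set may carry information that no invariance expresses, and IRM cannot be expected to use it. A fair test is a domain set described by invariances alone. We therefore prescribe $k$ conditional laws in place of one, and ask how far below the risk of IRM the optimum of (1) can lie.

For additive noise we answer this with lower bounds on the risk of all measurable predictors, together with matching examples. The exact optimality of IRM stops at $k=1$. For noise with a Lipschitz score, it is replaced by a sharp factor that is the same for every $k\ge2$. For noise with bounded Fisher information, the factor grows linearly in $k$.

Section 2 states the two theorems, and Section 3 compares them with earlier work. Section 4 contains the proofs, and Section 5 lists what remains open.

## 2 Main Results

Let $\mathcal Y=\mathbb R^d$, and let $\mathcal X=\mathcal X_0\times\mathcal X_1\times\dots\times\mathcal X_k$ be a product of Euclidean spaces. For $j=1,\dots,k$ we fix the following.

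- A continuous open surjection $g_j:\mathcal X_j\to\mathbb R^d$, for example a linear map of rank $d$.
- A *noise law* $\mu_j$ on $\mathbb R^d$. This means a probability measure with a continuous positive density $p_j$, mean zero, and $r_j:=\int|u|^2\,d\mu_j(u)<\infty$.

The domain set is

$$\{(X^e,Y^e)\}_{e\in\mathcal E}:=\bigl\{(X,Y)\ \big|\ \varepsilon_j:=Y-g_j(X_j)\text{ has law }\mu_j\text{ and is independent of }X_j,\ \ j=1,\dots,k\bigr\}. \tag{3}$$

The block $X_0$ is unconstrained, and nothing further is assumed about the dependence among the blocks. The set (3) is nonempty by the proof of Lemma 3. For $k=1$ it is the domain set of Toyota and Fukumizu with $p^I(y|x_1)=p_1(y-g_1(x_1))$.

We give IRM the advantages that their theorem assumes.

- In (2), $\Phi$ ranges over the continuous maps into $\mathcal H=\mathbb R^{d_\mathcal H}$, $d_\mathcal H\ge d$, that are invariances of *all* of $\mathcal E$. Formally, any two domains must admit a common version of $P_{Y|\Phi(X)}$. This grants their Condition (i) outright.
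- The map $w$ ranges over all continuous maps.
- The set $\mathcal E_{tr}$ is finite, and for each $j\ge1$ the training supports of $X_j$ cover $\mathcal X_j$.

Write
$$r_{\min}:=\min_j r_j,\qquad \mathcal R^*:=\inf_{f\text{ measurable}}\mathcal R^{o.o.d.}(f).$$
By Lemma 3, the solutions of (2) are exactly the predictors $g_j(x_j)$ with $r_j=r_{\min}$. They have risk $r_{\min}$ in every domain. The loss incurred by IRM is therefore the ratio $r_{\min}/\mathcal R^*$.

### 2.1 Case I: Lipschitz Scores

A noise law with density $p$ satisfies **Condition (L)** if $\log p$ is differentiable and $\nabla\log p$ is $L$-Lipschitz.

**Theorem 1 (sharp lower bound under Lipschitz scores).** *Let $d\ge1$ and $L>0$.*

*(a) If $\mu_1,\dots,\mu_k$ satisfy (L), then*
$$\mathcal R^*\ \ge\ d/L .$$
*Hence every solution $f$ of (2) satisfies $\mathcal R^{o.o.d.}(f)\le (Lr_{\min}/d)\,\mathcal R^*$.*

*(b) Let $k\ge2$ and $\eta>0$, and let $\mu_1$ be any noise law satisfying (L). There are noise laws $\mu_2,\dots,\mu_k$ satisfying (L), with $r_j>r_1$ for all $j\ge2$, such that*
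$$\mathcal R^*\le d/L+\eta .$$

**Condition (L).** Neither symmetry nor log-concavity is required. Gaussian noise, logistic noise and Student noise with finite variance all qualify. So does every finite Gaussian mixture with mean zero and a common covariance.

**Failure of optimality.** In (b) the added invariances are worse than the first, so IRM ignores them. Yet they lower the optimum from $r_1$ to nearly $d/L$. With $r_1=d\sigma^2$, the supremum of $r_{\min}/\mathcal R^*$ is exactly $L\sigma^2$, which can be arbitrarily large.

**Survival of optimality.** If $\mu_1=N(0,I/L)$, then (a) shows that IRM is exactly optimal, for any number of further invariances satisfying (L). The argument of Toyota and Fukumizu cannot give this. It needs a domain in which $Y$ is independent of the other blocks given $X_1$. In such a domain $p_2$ would be a Gaussian convolution, so none exists unless $p_2$ is real analytic.

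### 2.2 Case II: Bounded Fisher Information

Theorem 1(a) resembles the Cramér–Rao bound, so one may hope to replace $L$ by the Fisher information. A noise law with density $p$ satisfies **Condition (J)** if $p$ is $C^1$ and
$$\int(\nabla\log p)(\nabla\log p)^{\top}p\ \preceq\ J\,I .$$
Under this averaged condition, the number of invariances matters.

**Theorem 2 (sharp order under bounded Fisher information).** *Let $J>0$.*

*(a) If $\mu_1,\dots,\mu_k$ satisfy (J), then $\mathcal R^*\ge d/(kJ)$.*

*(b) Let $k\ge2$ and $d\ge k^3\log k$, and let $\mu_1$ be any noise law satisfying (J). There are noise laws $\mu_2,\dots,\mu_k$, each a finite Gaussian mixture satisfying (J) with $r_j>r_1$, such that*
$$\mathcal R^*\le 100\,d/(kJ).$$

For example, let $\mu_1=N(0,I)$. If the other noise laws satisfy (L) with $L=1$, then IRM is optimal. If they only satisfy (J) with $J=1$, then IRM can lose a factor $k/100$.

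### 2.3 Novelty and Significance of Theorems 1 and 2

**Source of the failure.** IRM knows the true invariances, its solution has the same risk in every domain, and no invariant predictor does better in any domain. The loss comes solely from requiring the predictor to factor through an invariance. More training domains or better optimization cannot remove it.

**A bound free of $k$.** Taking the noises independent gives a lower bound that decays like $1/k$. Theorem 1(a) instead finds one Gaussian component, of the largest possible variance, that all the noises share and that cannot be predicted from the $k$ blocks.

**Characterization of invariance.** For additive noise, Lemma 3 extends the characterization of Toyota and Fukumizu to $k$ blocks. Prescribing several invariances creates no continuous invariance that mixes them.

## 3 Previous Works

Rojas-Carulla et al. (2018) proved that the invariant conditional mean is minimax for $k=1$, and Toyota and Fukumizu (2024) connected this to (2). Koyama and Yamaguchi (2020) gave a controllability condition for the optimality of an invariance. Kühne et al. (2026) gave conditions in causal models for the worst-case optimality of the stable blanket, along with examples of suboptimal invariant predictors.

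It is known that IRM can fail. In Rosenfeld et al. (2021), the training domains admit spurious exact or approximate invariances. In Kamath et al. (2021, Section 4), IRM chooses the wrong invariant predictor because its risk varies across domains. Our setting excludes both causes.

Combining estimates whose errors have unknown dependence is a classical problem in sensor fusion (Julier and Uhlmann, 1997; Reinhardt et al., 2015; Leonardos and Daniilidis, 2016). Those works concern covariance constraints and linear rules. It is familiar there that two Gaussian estimates, accurate in different directions, can be combined to beat either one. De Oliveira et al. (2021) study decisions based on finite experiments with known marginals and unknown correlation. We prescribe the full error laws and bound all nonlinear rules. We know of no earlier version of Theorem 1(a) or Theorem 2(b).

Our proofs borrow several ideas. The nearly flat prior in Lemma 4 is the classical device for location problems (Pitman, 1939; Girshick and Savage, 1951), corrected here so that (3) holds exactly. Given that lemma, Theorem 2(a) is the usual Cramér–Rao argument.

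The closest result to our coupling theorem is Song (2026, Lemma 2.4), which is related to Eldan (2016). It writes a centered contraction of a Gaussian vector as an average of two standard Gaussians. We use its method of coupling the increments of an Itô integral. We need the opposite direction, in which two non-Gaussian vectors have a Gaussian difference. This requires two-sided Jacobian bounds, which we obtain from the flow underlying Hamiltonian Monte Carlo (Duane et al., 1987).

## 4 Proofs

Throughout, $z_j:=g_j(x_j)$, and $\|\cdot\|$ is the operator norm. By rescaling $Y$ and the $g_j$, we assume $L=1$ in Theorem 1 and $J=1$ in Theorem 2. We use two standard facts.

- *Sections.* A continuous surjection from a $\sigma$-compact metric space onto a metric space has a Borel right inverse.
- *Gluing.* Finite measures on Euclidean spaces $S_j\times T$ with a common $T$-marginal are marginals of one measure on $S_1\times\dots\times S_k\times T$. One takes the $S_j$-coordinates conditionally independent given the $T$-coordinate.

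### 4.1 Proof Sketch of Main Theorems

Suppose that every noise can be written as $\varepsilon_j=G+D_j$, with a common $G$ satisfying $\mathbb E[G\mid D_1,\dots,D_k]=0$. When the law of $Y$ is very spread out, the blocks reveal essentially only the differences $D_i-D_j$ of the noises. So no predictor can remove the error $G$ (Lemma 4).

Under (L) we can take $G$ standard Gaussian (Lemma 5). The Hamiltonian flow at time $\pi/2$ represents each noise law as a mixture of images of a Gaussian, with Jacobians between $1$ and $3$ (Lemma 6). Gaussian increments of any two such sizes can be coupled to have a difference of size exactly $2$ (Lemma 7). We do this along two Brownian paths.

In the examples, one invariance serves to detect the large errors of the others.

### 4.2 Proof of Theorem 1

We prepare five lemmas.

**Lemma 3.** *Every continuous invariance of (3) is a function of a single block $x_j$ with $j\ge1$. Every predictor $w\circ\Phi$ in (2) has risk at least $r_{\min}$ in every domain. The solutions of (2) are exactly the maps $x\mapsto g_j(x_j)$ with $r_j=r_{\min}$.*

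**Lemma 4.** *Let $G,D_1,\dots,D_k$ be random vectors with $\mathbb E|G|^2<\infty$, $G+D_j\sim\mu_j$ for all $j$, and $\mathbb E[G\mid D_1,\dots,D_k]=0$. Then $\mathcal R^*\ge\mathbb E|G|^2$.*

**Lemma 5 (coupling theorem).** *Let $\mu$ be a probability measure on $\mathbb R^d$ with density $e^{-U}$, where $\nabla U$ is $1$-Lipschitz. There is a pair $(\varepsilon,\varepsilon')$ with both marginals equal to $\mu$ and $\varepsilon-\varepsilon'\sim N(0,4I)$.*

The last two lemmas serve to prove Lemma 5. They concern the compact convex set
$$\mathcal K:=\{A\in\mathbb R^{d\times d}:\ \|A\|\le3,\ \ \langle u,Au\rangle\ge|u|^2\text{ for all }u\}.$$

**Lemma 6.** *Let $U$ be smooth with $\|\nabla^2U\|\le1$. Define $F(z,\xi):=q(\pi/2)$, where $\ddot q=-\nabla U(q)$, $q(0)=z$ and $\dot q(0)=\xi$. Then $\partial_\xi F(z,\xi)\in\mathcal K$ for all $z,\xi$.*

**Lemma 7.** *There is a Borel map $C:\mathcal K\times\mathcal K\to\mathbb R^{d\times d}$ with $\|C\|\le1$ and the following property. If $\xi,\xi'$ are jointly Gaussian, each $N(0,I)$, with $\mathbb E[\xi\xi'^{\top}]=C(A,A')$, then $A\xi-A'\xi'\sim N(0,4I)$.*

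**Proof of Lemma 3.** We first construct a domain with full support. Let $\nu_j$ be the convolution of $N(0,I)$ with all $\mu_i$, $i\ne j$. Then $\nu_j$ has a positive density, and $\nu_j*\mu_j$ has a continuous positive density $q$ that does not depend on $j$.

Let $(B_n)_{n\ge1}$ be a base of open balls of $\mathcal X_j$. Choose Borel right inverses $s_n$ of $g_j$ that map the open set $g_j(B_n)$ into $B_n$. The measure $\lambda_j:=\sum_n2^{-n}(s_n)_*\nu_j$ has full support, and its image under $g_j$ is $\nu_j$. Let $\lambda_0$ be standard Gaussian, let $\lambda:=\lambda_0\otimes\dots\otimes\lambda_k$, and put
$$\pi(x,y):=q(y)^{1-k}\prod_{j=1}^kp_j(y-g_j(x_j)).$$
Integrating out all blocks except $x_j$ leaves $p_j(y-g_j(x_j))$. So $\pi$ is the density of a domain with respect to $\lambda(dx)\,dy$.

We next perturb this domain. Let $a(x)=\prod_{i=0}^ka_i(x_i)$, with bounded compactly supported factors. Assume that $\int a_i\,d\lambda_i=0$ either for $i=0$ or for two distinct indices $i\ge1$. Let $b(y)$ be bounded and compactly supported, with $\int b=0$ and $\int b^2=1$.

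Since $\pi$ is continuous and positive, $\pi+\delta ab\ge0$ for small $\delta>0$. The perturbation changes no $(X_j,Y)$-marginal with $j\ge1$, so it defines a second domain. It does not change the $X$-marginal either.

For a continuous invariance $\Phi$, the two domains therefore give the same law to $(\Phi(X),Y)$. Testing against $u(\Phi(x))b(y)$ yields
$$\int u(\Phi(x))\,a(x)\,\lambda(dx)=0$$
for bounded continuous $u$. It then holds for every continuous $u$, because $a$ has compact support.

Take each $a_i$ to be the $\lambda_i$-normalized indicator of a small ball, or a difference of two such indicators, and shrink the balls. We find that $\psi:=u\circ\Phi$ does not depend on $x_0$, and that its mixed differences in any two other blocks vanish. Thus $\psi=\sum_{j\ge1}\psi_j(x_j)$.

The same conclusion applies to $\psi^2$, whose mixed difference in blocks $i$ and $j$ is
$$2\bigl(\psi_i(x_i)-\psi_i(x_i')\bigr)\bigl(\psi_j(x_j)-\psi_j(x_j')\bigr).$$
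So $\psi$ depends on at most one block. Applying this to the coordinates of $\Phi$ and to their pairwise sums shows that $\Phi$ depends on at most one block.

Finally, a predictor $h(x_j)$ has risk $r_j+\mathbb E|h(X_j^e)-g_j(X^e_j)|^2$ in domain $e$. The map $(g_j(x_j),0)\in\mathcal H$ is an invariance, so $g_j(x_j)$ is feasible in (2). The remaining claims follow from continuity and the support assumption. ∎

**Proof of Lemma 4.** Write $Q_t:=[-t,t]^d$. Fix $n,b>0$, and let $\Omega_b$ be the event that all $D_j$ lie in $Q_b$. Define a finite measure $\Lambda$ in the variables $(z_1,\dots,z_k,y)$ by
$$\int\phi\,d\Lambda:=\mathbb E\Bigl[\mathbf 1_{\Omega_b}\int_{Q_n}\phi(c-D_1,\dots,c-D_k,c+G)\,dc\Bigr].$$
Since $\mathbb E[G\mid D_1,\dots,D_k]=0$, every measurable $h$ satisfies
$$\int|y-h(z_1,\dots,z_k)|^2\,d\Lambda\ \ge\ (2n)^d\,\mathbb E\bigl[|G|^2\mathbf 1_{\Omega_b}\bigr]. \tag{4}$$
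The substitution $z_j=c-D_j$ shows that the $(z_j,y)$-marginal $\Lambda_j$ of $\Lambda$ satisfies
$$\Lambda_j\le\mathbf 1_{Q_{n+b}}(z_j)\,p_j(y-z_j)\,dz_j\,dy. \tag{5}$$

We now complete $\Lambda$ to a domain. Let $\mu_{-j}$ be the convolution of all $\mu_i$ with $i\ne j$, read as $\delta_0$ if $k=1$. Let $\theta:=\min_j\mu_{-j}(Q_b)$, and put
$$\Pi_j:=(\mathbf 1_{Q_{n+2b}}*\mu_{-j})(z_j)\,p_j(y-z_j)\,dz_j\,dy .$$
The first factor is at least $\theta$ on $Q_{n+b}$. So $\Pi_j-\theta\Lambda_j\ge0$ by (5).

The measures $\Pi_j$ have mass $(2n+4b)^d$ and a common $y$-marginal. The measures $\Lambda_j$ also have a common $y$-marginal. Hence the measures $\Pi_j-\theta\Lambda_j$ glue to a measure $\Lambda'$. Under the probability measure
$$(\theta\Lambda+\Lambda')/(2n+4b)^d,$$
the pair $(z_j,y)$ has law proportional to $\Pi_j$. Thus $y-z_j$ has law $\mu_j$ and is independent of $z_j$.

Set $X_0=0$, and obtain $X_j$ from $z_j$ by a Borel right inverse of $g_j$. This gives a domain in (3). By (4), every predictor has risk at least
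$$\theta\Bigl(\frac n{n+2b}\Bigr)^d\,\mathbb E\bigl[|G|^2\mathbf 1_{\Omega_b}\bigr]$$
in this domain. Let $n\to\infty$, and then $b\to\infty$. ∎

**Proof of Lemma 6.** The flow exists for all times because $\nabla U$ is Lipschitz, and it is smooth in $(z,\xi)$. Put $T:=\pi/2$ and fix a unit vector $u$. Define
$$H(t):=\nabla^2U(q(t)),\qquad B(t):=I-H(t),\qquad a(t):=(\partial_\xi q(t))\,u .$$
Then $0\preceq B\preceq2I$, and $\ddot a=-Ha$ with $a(0)=0$ and $\dot a(0)=u$.

We use the following form of Gronwall's inequality for continuous nonnegative functions, which follows by iteration:
$$\phi(t)\le\alpha t+\int_0^t(t-s)\bigl(\phi(s)+h(s)\bigr)ds\ \text{ for all }t\quad\Longrightarrow\quad\phi(t)\le\alpha\sinh t+\int_0^t\sinh(t-s)h(s)\,ds. \tag{6}$$
With $\phi=|a|$, $\alpha=1$ and $h=0$, it gives $|a(T)|\le\sinh T<2.31$. This proves the norm bound.

For the lower bound, let $b(t):=\langle u,B(t)u\rangle^{1/2}$, so that $|Bu|\le\sqrt2\,b$. The function $v(t):=a(t)-u\sin t$ has zero initial data and satisfies $\ddot v=-Hv+(\sin t)Bu$. By (6),
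$$|v(t)|\le\sqrt2\int_0^t\sinh(t-s)\,\sin s\ b(s)\,ds. \tag{7}$$
Variation of constants in $\ddot a+a=Ba$ gives $a(T)=u+\int_0^T\cos t\,B(t)a(t)\,dt$. With $\beta(t):=b(t)\sqrt{\sin t\cos t}$, we obtain
$$\langle u,a(T)\rangle=1+\int_0^T\beta^2+\int_0^T\cos t\,\langle B(t)u,v(t)\rangle\,dt. \tag{8}$$
By (7), the absolute value of the last term is at most
$$2\iint_{0<s<t<T}\sinh(t-s)\sqrt{\frac{\tan s}{\tan t}}\ \beta(s)\beta(t)\,ds\,dt. \tag{9}$$
For $\tau=t-s$ we have
$$\frac{\tan s}{\tan t}=\frac{\sin(s+t)-\sin\tau}{\sin(s+t)+\sin\tau}\le\frac{1-\sin\tau}{1+\sin\tau}=\tan^2\Bigl(\frac\pi4-\frac\tau2\Bigr)\le\Bigl(1-\frac\tau T\Bigr)^2,$$
where the last step uses the convexity of $\tan$ on $[0,\pi/4]$. By Cauchy–Schwarz, $\int_0^{T-\tau}\beta(s)\beta(s+\tau)\,ds\le\int_0^T\beta^2$. Therefore (9) is at most
$$2\int_0^T\Bigl(1-\frac\tau T\Bigr)\sinh\tau\,d\tau\cdot\int_0^T\beta^2=\frac{2(\sinh T-T)}{T}\int_0^T\beta^2\le0.95\int_0^T\beta^2 .$$
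Now (8) gives $\langle u,a(T)\rangle\ge1$. ∎

**Proof of Lemma 7.** Call a pair $(\Sigma,\Sigma')$ *good* if there are centered random vectors $V,V'$ with these covariances and $\operatorname{Cov}(V-V')=4I$. By mixing laws, the good pairs form a convex set. We claim that every pair with $I\preceq\Sigma,\Sigma'\preceq9I$ is good.

By the spectral theorem, such a pair is a convex combination of pairs $(I+8P,I+8P')$ in which $P,P'$ are orthogonal projections. By Jordan's lemma on two projections, $\mathbb R^d$ is an orthogonal sum of lines and planes invariant under $P$ and $P'$, and both projections have rank one on each plane. It suffices to treat each summand and take independent copies. Let $\gamma,\gamma'$ be independent standard Gaussians on the summand.

On a line, the variances are $(1,1)$, $(9,1)$, $(1,9)$ or $(9,9)$. We take $(V,V')$ to be, respectively,
$$(\gamma,-\gamma),\qquad(3\gamma,\gamma),\qquad(\gamma,3\gamma),\qquad(\sqrt8\gamma'+\gamma,\ \sqrt8\gamma'-\gamma).$$

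On a plane, choose orthonormal coordinates in which $P$ and $P'$ project onto the unit vectors $(c,s)$ and $(c,-s)$, with $c,s\ge0$. Put $\rho:=\sqrt8\,cs/(c+s)$. Since $cs\le1/2$, we have $8c^2s^2\le4cs\le(c+s)^2$, so $\rho\le1$. Let
$$h:=\rho\gamma+\sqrt{1-\rho^2}\,\gamma',\qquad D:=\sqrt8\,(c\,h_2,\ s\,h_1).$$
Then
$$\operatorname{Cov}(D\pm\gamma)=I+8\begin{pmatrix}c^2&\pm cs\\ \pm cs&s^2\end{pmatrix}.$$
So $V=D+\gamma$ and $V'=D-\gamma$ prove the claim.

For $A\in\mathcal K$ and a unit vector $u$, we have $1\le\langle u,A^\top u\rangle\le|A^\top u|\le3$. Thus $I\preceq AA^\top\preceq9I$. Apply the claim to $(AA^\top,A'A'^\top)$. The vectors $A^{-1}V$ and $A'^{-1}V'$ have identity covariance, so their cross-covariance $C$ satisfies
$$\|C\|\le1,\qquad AA^\top+A'A'^\top-ACA'^\top-A'C^\top A^\top=4I. \tag{10}$$
This is the required property. The triples $(A,A',C)$ satisfying (10) with $A,A'\in\mathcal K$ form a compact set that projects onto $\mathcal K\times\mathcal K$. A Borel right inverse of the projection gives the map. ∎

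**Proof of Lemma 5.** Suppose first that $U$ is smooth. Let $Z\sim\mu$, and let $W$ be an independent standard Brownian motion in $\mathbb R^d$. The Hamiltonian flow preserves Lebesgue measure on phase space and the energy $U(q)+|\dot q|^2/2$. Hence $F(Z,W_1)\sim\mu$.

For $\xi\sim N(0,I)$, define
$$\bar F(z):=\mathbb EF(z,\xi),\qquad\Gamma(t,z,w):=\mathbb E\bigl[(\partial_\xi F)(z,w+\sqrt{1-t}\,\xi)\bigr].$$
The map $\Gamma$ is continuous. It takes values in $\mathcal K$ by Lemma 6 and convexity. Itô's formula for the heat semigroup gives
$$F(Z,W_1)=\bar F(Z)+\int_0^1\Gamma(t,Z,W_t)\,dW_t .$$
Let $t_i=i/n$. By the Itô isometry and bounded convergence,
$$F(Z,W_1)=\bar F(Z)+\sum_{i=0}^{n-1}\Gamma(t_i,Z,W_{t_i})(W_{t_{i+1}}-W_{t_i})+R_n,\qquad\mathbb E|R_n|^2\to0. \tag{11}$$
The remainder $R_n$ is a function of $(Z,W_{t_0},\dots,W_{t_n})$.

For each $n$ we construct two walks, starting from $S_0=S_0'=0$. Given $Z$ and the first $i$ steps, put
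$$A_i:=\Gamma(t_i,Z,S_i),\qquad A_i':=\Gamma(t_i,Z,S_i').$$
Draw $(\xi_i,\xi_i')$ as in Lemma 7 with cross-covariance $C(A_i,A_i')$. Set $S_{i+1}=S_i+\xi_i/\sqrt n$ and $S'_{i+1}=S_i'+\xi_i'/\sqrt n$.

Given $Z$ and the past, each of $\xi_i$ and $\xi_i'$ is $N(0,I)$. So $(Z,(S_i)_i)$ and $(Z,(S'_i)_i)$ both have the law of $(Z,(W_{t_i})_i)$. Consequently $F(Z,S_n)$ and $F(Z,S_n')$ have law $\mu$, and (11) applies to both. Their difference is
$$\frac1{\sqrt n}\sum_{i=0}^{n-1}(A_i\xi_i-A_i'\xi_i')+R_n-R_n' .$$
Given the past, each summand is $N(0,4I)$. The summands are therefore independent, and the normalized sum is exactly $N(0,4I)$. The laws of the pairs $(F(Z,S_n),F(Z,S_n'))$ are tight, and any subsequential limit is the desired coupling.

For general $U$, let $U_\delta(y):=\mathbb EU(y+\delta\xi)$. This function is smooth, with $\|\nabla^2U_\delta\|\le1$ and $|U_\delta-U|\le d\delta^2/2$. So the laws with densities proportional to $e^{-U_\delta}$ converge to $\mu$ in total variation as $\delta\to0$. A subsequential limit of their couplings completes the proof. ∎

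**Proof of Theorem 1.** Step 1 proves (a), and Steps 2 and 3 prove (b).

**Step 1.** Apply Lemma 5 to $\mu_j$, and swap the two copies with probability $1/2$. This gives an exchangeable pair $(\varepsilon,\varepsilon')$ with the same properties. Put $G=(\varepsilon-\varepsilon')/2$ and $D_j=(\varepsilon+\varepsilon')/2$. Then $G\sim N(0,I)$ and $G+D_j\sim\mu_j$, and $(G,D_j)$ has the same law as $(-G,D_j)$. Thus the conditional law of $D_j$ given $G$ is almost surely an even function of $G$.

Glue these $k$ pairs conditionally independently over $G$. The resulting law of $(G,D_1,\dots,D_k)$ is invariant under $G\mapsto-G$, so $\mathbb E[G\mid D_1,\dots,D_k]=0$. Lemma 4 gives $\mathcal R^*\ge d$. Together with Lemma 3, this proves (a).

**Step 2.** We construct noise laws that are close to $N(0,I)$ but have a large second moment. For $a\ge1$, put $\delta:=e^{-a^2/(d+1)}$. Define $u_a$ by $u_a(0)=0$ and
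$$u_a'(t)=t\quad(0\le t\le a),\qquad u_a'(t)=\max\{2a-t,\delta\}\quad(t\ge a).$$
Let $\mu^{(a)}$ have density proportional to $e^{-u_a(|y|)}$. The function $u_a'$ is $1$-Lipschitz and $0\le u_a'(t)\le t$. Hence $\mu^{(a)}$ is a noise law satisfying (L) with $L=1$.

Let $a\to\infty$. On the ball $|y|\le a$, the unnormalized density is $e^{-|y|^2/2}$. The shell $a\le|y|\le2a$ has unnormalized mass $O(a^de^{-a^2/2})$. For $t\ge2a$,
$$u_a(t)=a^2+\delta t-2a\delta+\delta^2/2=a^2+\delta t+o(1).$$
So the region $|y|\ge2a$ contributes mass of order $e^{-a^2}\delta^{-d}=\delta$, and second moment of order $e^{-a^2}\delta^{-d-2}=1/\delta$. Thus $\mu^{(a)}\to N(0,I)$ in total variation, while its second moment tends to infinity.

**Step 3.** Take $\mu_2=\dots=\mu_k=\mu^{(a)}$. For $b>0$, let
$$f(x):=\begin{cases}z_2&\text{if }|z_1-z_2|\le2b,\\ z_1&\text{otherwise.}\end{cases}$$
If $|\varepsilon_1|\le b$ and $|\varepsilon_2|\le b$, then $|Y-f(X)|=|\varepsilon_2|$. In all cases $|Y-f(X)|\le|\varepsilon_1|+2b$. Therefore
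$$|Y-f(X)|^2\le|\varepsilon_2|^2\mathbf 1_{\{|\varepsilon_2|\le b\}}+9|\varepsilon_1|^2\mathbf 1_{\{|\varepsilon_1|>b\}}+9b^2\mathbf 1_{\{|\varepsilon_2|>b\}} .$$
The right-hand side has the same expectation in every domain. With $\xi\sim N(0,I)$, Step 2 gives
$$\limsup_{a\to\infty}\mathcal R^{o.o.d.}(f)\le d+9\,\mathbb E\bigl[|\varepsilon_1|^2\mathbf 1_{\{|\varepsilon_1|>b\}}\bigr]+9b^2\,\mathbb P(|\xi|>b).$$
Choose $b$ so that this bound is less than $d+\eta$. For all sufficiently large $a$, we then have both $\mathcal R^{o.o.d.}(f)\le d+\eta$ and $r_2>r_1$. ∎

### 4.3 Proof of Theorem 2

In the example, each noise has a hidden state that determines which of its coordinates are accurate. A domain can correlate the states arbitrarily. The next lemma ensures that, for every combination of states, the best available variance is small on average over the coordinates.

Represent $\mathbb Z_k$ by $\{1,\dots,k\}$, and define
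$$v(a):=2\Bigl(1+\frac{k}{a(a+1)}\Bigr)^{-1},\qquad a=1,\dots,k.$$
The function $v$ is increasing, and
$$v(a)\le2,\qquad v(a)\le\frac{2a(a+1)}k,\qquad\frac1k\sum_{a=1}^k\frac1{v(a)}\le1. \tag{12}$$

**Lemma 8.** *Let $k\ge2$ and $d\ge k^3\log k$. There are $c_{ij}\in\mathbb Z_k$, for $1\le i\le d$ and $2\le j\le k$, such that every $s=(s_2,\dots,s_k)\in\mathbb Z_k^{k-1}$ satisfies*
$$\sum_{i=1}^d\ \min_{2\le j\le k}v(c_{ij}+s_j)\le\frac{46\,d}k .$$

**Proof of Lemma 8.** Choose the $c_{ij}$ independently and uniformly, and fix $s$. Let $A_i$ be the least of the representatives of $c_{ij}+s_j$, $2\le j\le k$. The $A_i$ are independent, and for $1\le a\le k$,
$$\mathbb P(A_i\ge a)=\Bigl(1-\frac{a-1}k\Bigr)^{k-1}\le e^{-(a-1)/2}.$$
Hence
$$\mathbb E[A_i(A_i+1)]=\sum_a2a\,\mathbb P(A_i\ge a)\le2(1-e^{-1/2})^{-2}<13 .$$
By (12), $T_i:=v(A_i)/2$ lies in $[0,1]$ and has mean at most $13/k$. It follows that $\mathbb Ee^{T_i}\le e^{13(e-1)/k}\le e^{22.5/k}$. Markov's inequality gives
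$$\mathbb P\Bigl(\sum_iT_i\ge23d/k\Bigr)\le e^{-d/(2k)}\le k^{-k}.$$
A union bound over the $k^{k-1}$ vectors $s$ finishes the proof. ∎

**Proof of Theorem 2.** Step 1 proves (a), and Steps 2 to 4 prove (b).

**Step 1.** Take independent $\varepsilon_j\sim\mu_j$, and let $\Delta:=(\varepsilon_j-\varepsilon_1)_{j\le k}$. Put
$$G:=\varepsilon_1-\mathbb E[\varepsilon_1\mid\Delta],\qquad D_j:=\varepsilon_j-G .$$
Each $D_j$ is a function of $\Delta$, so Lemma 4 applies.

The score $\Psi:=-\sum_j\nabla\log p_j(\varepsilon_j)$ is a sum of independent centered vectors, so $\mathbb E|\Psi|^2\le kd$. By Cauchy–Schwarz, $(1+|u|)|\nabla p_j(u)|$ is integrable, which permits integration by parts. This gives $\mathbb E\langle\varepsilon_1,\Psi\rangle=d$. It also gives $\mathbb E[\phi(\Delta)\Psi]=0$ for every smooth compactly supported $\phi$, because a common shift of the $\varepsilon_j$ leaves $\Delta$ unchanged. Thus $\mathbb E[\Psi\mid\Delta]=0$, and
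$$d=\mathbb E\langle G,\Psi\rangle\le\bigl(kd\,\mathbb E|G|^2\bigr)^{1/2}.$$
Hence $\mathcal R^*\ge\mathbb E|G|^2\ge d/k$.

**Step 2.** We define the noise laws. Fix a unit vector $u$ and a large $N>0$, and put $m_a:=N\bigl(a-\frac{k+1}2\bigr)u$ for $a=1,\dots,k$. With $c_{ij}$ from Lemma 8, let
$$\mu_j:=\frac1k\sum_{a=1}^kN\Bigl(m_a,\ \operatorname{diag}\bigl(v(c_{ij}+a)\bigr)_{i\le d}\Bigr),\qquad 2\le j\le k .$$
This law is centered, and $r_j\ge N^2/4>r_1$ for large $N$. The score of a mixture is the conditional expectation of the component score. So its Fisher information matrix is at most the average of those of its components, which is at most $I$ by (12). Thus (J) holds.

In any domain, enlarge the probability space by drawing the mixture index $S_j$ from its conditional law given $\varepsilon_j$. Put $\zeta_j:=\varepsilon_j-m_{S_j}$ and $S:=(S_2,\dots,S_k)$. The law of each pair $(S_j,\zeta_j)$ depends neither on the domain nor on $N$. We assume nothing about the dependence between different pairs.

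**Step 3.** We define the predictor. Let $m_{\hat s_j}$ be the point among $m_1,\dots,m_k$ nearest to
$$z_1-z_j=m_{S_j}+\zeta_j-\varepsilon_1 .$$
For $s\in\mathbb Z_k^{k-1}$, partition the coordinates into sets $I_2(s),\dots,I_k(s)$ by assigning $i$ to an index $j$ that minimizes $v(c_{ij}+s_j)$. All ties go to the least index. Define
$$f(x)_i:=(z_j+m_{\hat s_j})_i\qquad\text{for }i\in I_j(\hat s).$$

Let $B:=|\varepsilon_1|+\sum_{j\ge2}|\zeta_j|$. If $B<N/2$, then $\hat s=S$. In all cases, the choice of the nearest point gives
$$|\varepsilon_j-m_{\hat s_j}|\le|\zeta_j-\varepsilon_1|+|\varepsilon_1|\le2B .$$
Therefore
$$|Y-f(X)|^2\le\sum_{j=2}^k\sum_{i\in I_j(S)}\zeta_{j,i}^2+4kB^2\mathbf 1_{\{B\ge N/2\}}. \tag{13}$$

**Step 4.** We bound the expectation of (13) uniformly over the domains. The last term is at most
$$4k^3\sum_{\omega\in\{\varepsilon_1,\zeta_2,\dots,\zeta_k\}}|\omega|^2\,\mathbf 1_{\{|\omega|\ge N/(2k)\}} .$$
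The expectation of this bound is the same in all domains and tends to zero as $N\to\infty$.

For the first term, define
$$M_j:=\max_{s:\ s_j=S_j}\ \sum_{i\in I_j(s)}\bigl(\zeta_{j,i}^2-2v(c_{ij}+S_j)\bigr),$$
which is a function of $(S_j,\zeta_j)$ alone. If $\zeta\sim N(0,v)$ with $v\le2$, then
$$\mathbb Ee^{(\zeta^2-2v)/8}=(1-v/4)^{-1/2}e^{-v/4}\le1 .$$
Given $S_j$, the coordinates of $\zeta_j$ are independent Gaussians of this kind. Bounding the maximum of the exponentials by their sum gives $\mathbb Ee^{M_j/8}\le k^k$. By Jensen's inequality, $\mathbb EM_j\le8k\log k$.

By Lemma 8, the first term of (13) is at most $92d/k+\sum_{j\ge2}M_j$. Hence, as $N\to\infty$,
$$\mathcal R^{o.o.d.}(f)\le\frac{92\,d}k+8k(k-1)\log k+o(1).$$
Since $8k(k-1)\log k<8d/k$, the right-hand side is at most $100d/k$ for large $N$. ∎

## 5 Conclusions

The o.o.d. optimality of IRM does not extend from one invariant conditional to two, even when the invariances are known and nothing else constrains the domains. For noise with an $L$-Lipschitz score, IRM is optimal up to the factor $Lr_{\min}/d$, and this factor cannot be improved for any $k\ge2$. Under a bound on the Fisher information alone, a further factor of order $k$ is unavoidable in high dimension.

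Three questions remain. First, Lemma 4 uses the additivity of the noise. We do not know whether Theorem 1(a) holds for general conditional densities whose scores in $y$ are Lipschitz. Second, we have not optimized the constant or the dimension requirement in Theorem 2(b). Third, our results concern the least square loss and disjoint blocks. We have not determined the sharp bounds for the cross entropy loss or for overlapping blocks.

## References

- M. Arjovsky, L. Bottou, I. Gulrajani and D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.
- H. de Oliveira, Y. Ishii and X. Lin. Robust merging of information. *ACM Conference on Economics and Computation*, 2021.
- S. Duane, A. D. Kennedy, B. J. Pendleton and D. Roweth. Hybrid Monte Carlo. *Physics Letters B*, 195, 1987.
- R. Eldan. Skorokhod embeddings via stochastic flows on the space of Gaussian measures. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 52, 2016.
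- M. A. Girshick and L. J. Savage. Bayes and minimax estimates for quadratic loss functions. *Second Berkeley Symposium on Mathematical Statistics and Probability*, 1951.
- S. J. Julier and J. K. Uhlmann. A non-divergent estimation algorithm in the presence of unknown correlations. *American Control Conference*, 1997.
- P. Kamath, A. Tangella, D. J. Sutherland and N. Srebro. Does invariant risk minimization capture invariance? *AISTATS*, 2021.
- M. Koyama and S. Yamaguchi. When is invariance useful in an out-of-distribution generalization problem? arXiv:2008.01883, 2020.
- L. Kühne, F. Schur and J. Peters. Prediction-intervention games and invariant sets. arXiv:2605.16828, 2026.
- S. Leonardos and K. Daniilidis. A game-theoretic approach to robust fusion and Kalman filtering under unknown correlations. arXiv:1610.01045, 2016.
- E. J. G. Pitman. The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika*, 30, 1939.
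- M. Reinhardt, B. Noack, P. O. Arambel and U. D. Hanebeck. Minimum covariance bounds for the fusion under unknown correlations. *IEEE Signal Processing Letters*, 22(9), 2015.
- M. Rojas-Carulla, B. Schölkopf, R. Turner and J. Peters. Invariant models for causal transfer learning. *Journal of Machine Learning Research*, 19, 2018.
- E. Rosenfeld, P. Ravikumar and A. Risteski. The risks of invariant risk minimization. *ICLR*, 2021.
- A. Song. Sum of Gaussian vectors and large sets. arXiv:2602.22342, 2026.
- S. Toyota and K. Fukumizu. Out-of-distribution optimality of invariant risk minimization. *Transactions on Machine Learning Research*, 2024. arXiv:2307.11972.
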